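# Confidence regions for the Generalized Pareto fit of a heavy tail when the threshold is chosen from the data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worms and Worms obtained empirical likelihood confidence regions for the Generalized Pareto parameters of a heavy tail, at a threshold fixed in advance and high enough to make the bias negligible. We study thresholds chosen from the data. The sample is i.i.d. and satisfies von Mises' condition with a positive index. The target is the population fit at the chosen threshold; it can be replaced by the usual parameters when the bias is negligible at every candidate threshold. We prove a Darling–Erdős theorem over intermediate thresholds, with no second order condition. It gives the sharp asymptotic critical value that protects against every selection rule. We then show that a large class of rules needs no correction. These rules read the rounded increments of the maximum likelihood shape plot on a grid, from the highest threshold down, and stop at any time. For them, Wilks' theorem holds conditionally on what was read, provided the von Mises function is $o((\log\log x)^{-1/2})$. Finally, no interval that shrinks for exactly Generalized Pareto tails covers the limiting index throughout the second order class with $\rho\le0$.

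## 1. Introduction

The Peaks-Over-Threshold method describes the excesses of an i.i.d. sample $X_1,\dots,X_n$ over a high threshold $u$ by a Generalized Pareto Distribution (GPD),
$$G_{\gamma,\sigma}(y)=1-(1+\gamma y/\sigma)^{-1/\gamma}.$$
It rests on the theorem of Balkema and de Haan (1974) and Pickands (1975). The parameters can be estimated by maximum likelihood (Smith, 1987) or by the likelihood moment equations of Zhang (2007).

Lu and Peng (2002) applied Owen's (1990) empirical likelihood to the tail index, and Liang and Nolde (2026) added a bias correction. Worms and Worms (2010) combined empirical likelihood with Zhang's equations to obtain regions for $(\gamma,\sigma)$. They assume a second order condition and a deterministic threshold with negligible bias. Their simulations show how much the coverage depends on that threshold.

In applications the threshold is chosen from the data, often from a plot of the estimated shape against $u$. Belzile and Davison (2026) review the methods. The choice can change the limit law, as Drees, Janßen, Resnick and Wang (2020) proved for a minimum distance rule and the Hill estimator. Murphy, Tawn and Varty (2023) account for their own selection rule by a bootstrap. Drees and Kaufmann (1998), Boucheron and Thomas (2015) and Lederer, Sabourin and Taheri (2025) bound the fluctuations of the Hill plot in order to build adaptive point estimators. Carpentier and Kim (2014), Sasaki and Wang (2022) and Zhou (2026) obtain honest intervals under quantitative restrictions on the bias.

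We ask what becomes of the ordinary confidence region under a general selection rule. Following Berk et al. (2013), we take as target the parameter that the selected model estimates. For heavy tails satisfying von Mises' condition we prove three results, which to our knowledge are new.

1. Protection against all rules requires an iterated logarithm critical value, which we determine up to $o(1)$ (Theorem 1). The convergence to the GPD may be arbitrarily slow. At this level of generality the same critical value fails for Wald intervals with the model-based variance.
2. Stopping rules that see only the rounded increments of the maximum likelihood plot need no correction, under a very weak rate condition (Theorem 2). The selected threshold need not be close to any deterministic sequence.
3. Under the second order assumptions of Worms and Worms, no data-driven method gives shrinking valid intervals for the limiting index itself (Theorem 3).

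For the Hill estimator and an exact Pareto law, the first result would be the theorem of Darling and Erdős (1956). Here the constants differ, because the two estimating equations are driven by one Brownian motion and the process is not stationary.

The second result builds on two known ideas. Wadsworth (2016) showed that maximum likelihood shape estimates have asymptotically independent increments, for an exact model and finitely many thresholds. Stein (1945) used the fact that a sample size determined by Gaussian residuals does not disturb the standardized mean.

Section 2 states the results and Section 3 proves them. A lemma on Gaussian extremes is proved in the Appendix.

## 2. Methodology and statement of the results

### 2.1. Notations and assumptions

Let $F$ be the distribution function of the sample, $\bar F=1-F$ and $U(x)=F^{-1}(1-1/x)$. We assume that $U$ is $C^2$ with $U'>0$ for large $x$, and that for some $\gamma_0>0$
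$$A(x):=x\,\frac{U''(x)}{U'(x)}+1-\gamma_0\longrightarrow0\qquad(x\to\infty).\tag{1}$$
Put $\bar A(x)=\sup_{y\ge x}|A(y)|$ and $a(u)=\bar F(u)/F'(u)$.

For $\gamma,\sigma>0$, let
$$g(y,\gamma,\sigma)=\Big(w-1,\ \frac{(1-r)e^{rw}-1}{r}\Big)^{\!\top},\qquad w=\frac1\gamma\log\Big(1+\frac{\gamma y}{\sigma}\Big).$$
We consider two versions.

- **(Z)** $r<0$ is fixed. Up to a rescaling of the components, this is the function used by Worms and Worms.
- **(ML)** $r=-\gamma$. This gives the likelihood equations. In limiting constants, $r$ then stands for $-\gamma_0$.

Let $Y_1,\dots,Y_{N_u}$ be the excesses over $u$. The empirical log likelihood ratio and its profile are
$$l_u(\gamma,\sigma)=\inf\Big\{-2\sum_i\log(N_up_i):\ p_i>0,\ \sum_i p_i=1,\ \sum_i p_i\,g(Y_i,\gamma,\sigma)=0\Big\},$$
$$l_u^*(\gamma)=\inf_{\sigma>0}l_u(\gamma,\sigma).$$
The estimator $(\hat\gamma_u,\hat\sigma_u)$ solves $\sum_i g(Y_i,\gamma,\sigma)=0$. In version (Z) the solution is unique (Zhang, 2007, Theorem 2.1). In version (ML) we take the solution closest to a likelihood moment estimate, in the coordinates $(\gamma,\log\sigma)$.

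**Proposition 1.** *Assume (1). There is a ball $\Theta$ around $(\gamma_0,1)$ such that, for all large $u$, the equation $\mathbb E[g(X-u,\gamma,\sigma)\mid X>u]=0$ has exactly one solution $(\gamma_u,\sigma_u)$ with $(\gamma_u,\sigma_u/a(u))\in\Theta$. Moreover $\sigma_u/a(u)=1+O(\bar A(1/\bar F(u)))$, and*
$$\gamma_u=\gamma_0+A(x)\quad\text{for some }x>1/\bar F(u).$$

The couple $(\gamma_u,\sigma_u)$ is our target. Its first component is a value of the penultimate shape $\gamma_0+A$ above the threshold. So upper confidence limits for $\gamma_u$ are valid for $\gamma_0$ if $A$ is eventually positive, and lower limits are valid if it is eventually negative.

The candidate thresholds form the set
$$\mathcal U_n=\{u:\ m_n\le N_u\le M_n\},\qquad m_n\to\infty,\quad M_n/n\to0 .$$
The following negligible bias condition is assumed only where stated:
$$\sqrt{M_n}\,\bar A\big(n/(2M_n)\big)\to0.\tag{2}$$

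### 2.2. Confidence regions under arbitrary selection

Let $L_n=\log(M_n/m_n)$. Let $v(\gamma)=(1-r)(1-r+2\gamma+2\gamma^2)/(1-2r)$ be the asymptotic variance of the shape estimator; in version (ML) it equals $(1+\gamma)^2$. Define
$$c_{2,n}(z)=2\log L_n+2\log\log L_n+2\log(1-r)+2z,$$
$$c_{1,n}(z)=2\log L_n+\log\log L_n+2\log\frac{(1-r)^2}{v(\gamma_0)\sqrt\pi}+2z .$$

**Theorem 1.** *Assume (1) and $L_n\to\infty$. In both versions, for every real $z$,*
$$\mathbb P\Big(\sup_{u\in\mathcal U_n}l_u(\gamma_u,\sigma_u)\le c_{2,n}(z)\Big)\to e^{-e^{-z}},\qquad \mathbb P\Big(\sup_{u\in\mathcal U_n}l_u^*(\gamma_u)\le c_{1,n}(z)\Big)\to e^{-e^{-z}}.$$
*Under (2), the same holds with $(\gamma_0,a(u))$ in place of $(\gamma_u,\sigma_u)$.*

Take $z=-\log(-\log(1-\alpha))$. For every random $\hat u\in\mathcal U_n$, the region $\{l_{\hat u}\le c_{2,n}(z)\}$ covers $(\gamma_{\hat u},\sigma_{\hat u})$ with probability at least $1-\alpha-o(1)$. A rule that nearly maximizes the statistic attains this bound. Where the critical values involve $\gamma_0$, any consistent estimate can be substituted.

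**Remark 1.** Limits of this kind are approached slowly, but version (Z) allows a direct calibration. If $F$ is a GPD, the variables $w$ are the excesses of a standard exponential sample. The law of the first supremum then depends only on $(m_n,M_n,r)$. Its $1-\alpha$ quantile is a valid finite-sample critical value for the GPD. By Theorem 1 it is also asymptotically exact under (1).

Worms and Worms found by simulation that their regions cover better than Wald regions. After selection, a difference can appear at first order.

**Proposition 2.** *Let $\gamma_0>0$ and let $(m_n,M_n)$ be given with $L_n\to\infty$. In either version there is an $F$ satisfying (1) such that, for every $z$,*
$$\mathbb P\Big(\sup_{u\in\mathcal U_n}N_u(\hat\gamma_u-\gamma_u)^2/v(\hat\gamma_u)\le c_{1,n}(z)\Big)\to0 .$$

### 2.3. Selection rules that need no correction

Fix deterministic ranks $m_n\le k_0<\dots<k_q\le M_n$ such that
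$$k_i^{-1/30}\le h_i:=\log(k_i/k_{i-1})\le1\qquad(1\le i\le q).\tag{3}$$
This allows dyadic grids, and also grids with polynomially many points. Let $u_i$ be the $(k_i+1)$-th largest observation. Let $R_i$ be the increment $\hat\gamma_{u_i}-\hat\gamma_{u_{i-1}}$, rounded down to a multiple of $k_i^{-3/5}$. The rounding errors accumulated after stage $j$ are $o(k_j^{-1/2})$, which is negligible against the standard error.

A **blind rule** is a stopping time $\nu\le q$ for the filtration $\mathcal F_i=\sigma(\zeta,R_1,\dots,R_i)$, where $\zeta$ is a randomization independent of the sample. The analyst thus watches the plot unfold from the highest threshold, with its vertical position hidden, and may stop for any reason. One example, of the Drees–Kaufmann type, stops when $\max_{j<i}\sqrt{k_j}\,|R_{j+1}+\dots+R_i|$ first exceeds a given bound.

**Theorem 2.** *Assume (1), (3) and $A(x)\sqrt{\log\log x}\to0$. In version (ML), with $\hat u=u_\nu$,*
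$$\sup\Big|\mathbb P\big(D\cap\{l_{\hat u}(\gamma_{\hat u},\sigma_{\hat u})\le c\}\big)-\mathbb P(D)\,\mathbb P(\chi^2(2)\le c)\Big|\to0,$$
*where the supremum is over all real $c$, all blind rules $\nu$ and all $D\in\mathcal F_\nu$.*

*The same holds for $l^*_{\hat u}(\gamma_{\hat u})$ with the law $\chi^2(1)$, and for $\sqrt{k_\nu}(\hat\gamma_{\hat u}-\gamma_{\hat u})/(1+\hat\gamma_{\hat u})$ with the law $\mathcal N(0,1)$. Under (2), the target can be replaced by $(\gamma_0,a(\hat u))$.*

The theorem uses three features: the level is hidden, the rule does not look ahead, and the equations are the efficient ones. None can be dropped.

**Proposition 3.** *Let $F$ be a GPD with $\gamma_0>0$, and let $k_i=2^im_n$ with $q\to\infty$. In each of the following cases there are rules for which $l^*_{\hat u}(\gamma_0)\to\infty$ in probability:*

*(a) version (ML), with stopping rules that see the values $\hat\gamma_{u_i}$;*

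*(b) version (ML), with a blind rule $\nu\ge1$ and $\hat u=u_{\nu-1}$;*

*(c) version (Z) with $r\ne-\gamma_0$, with blind rules.*

**Remark 2.** Case (b) includes the habit of keeping the last accepted threshold. On a fine grid this habit is harmless: if $h_i\le k_i^{-1/40}$ for all $i$, Theorem 2 also holds with $\hat u=u_{\max(\nu-1,0)}$.

### 2.4. Confidence intervals for $\gamma_0$

One might hope to enforce (2) from the data. The next result excludes this.

**Theorem 3.** *Let $C_n$ be intervals computed from the sample. Suppose that their length tends to $0$ in probability whenever $F$ satisfies (1) with $A$ eventually zero. Then there is an $F$ satisfying (1), with $A$ positive, nonincreasing and slowly varying, for which $\liminf_n\mathbb P(\gamma_0\in C_n)=0$.*

This $F$ satisfies the first and second order conditions of Worms and Worms, with $\rho=0$.

## 3. Proofs

Put $V(t)=U(e^t)$ and write $X_i=V(E_i)$, where $E,E_1,E_2,\dots$ are independent standard exponentials. A threshold is written $u=V(t)$, so that $a(u)=V'(t)$. Set
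$$\kappa=ne^{-t},\qquad N(t)=N_u,\qquad \varepsilon(t)=\bar A(e^t).$$
Parameters are written $\vartheta=(\gamma,s)$ with $\sigma=sV'(t)$. The target is $\vartheta(t)=(\gamma(t),s(t))$, and $\vartheta_0=(\gamma_0,1)$. The constants $c,C>0$ may change from line to line.

Define
$$y_t(x)=\frac{V(t+x)-V(t)}{V'(t)},\qquad f_t(x,\vartheta)=g(y_t(x),\vartheta),\qquad f_t(x)=f_t(x,\vartheta(t)).$$
Let $\Sigma_t=\mathbb E f_t(E)f_t(E)^\top$ and $J_t=\mathbb E\,\partial_\vartheta f_t(E,\vartheta(t))$. Let $\psi_t$ be the first component of $-J_t^{-1}f_t$, and $v_t=\mathbb E\psi_t(E)^2$.

The index $t=\infty$ refers to the exact GPD, for which $y_\infty=Q_{\gamma_0}$ with $Q_\gamma(x)=(e^{\gamma x}-1)/\gamma$. Then $f_\infty=(e_1,e_2)^\top$, where $e_1(x)=x-1$ and $e_2(x)=((1-r)e^{rx}-1)/r$. With $\beta_1=1+\gamma_0$ and $\beta_2=1+\gamma_0-r$, integration gives
$$\Sigma_\infty=\begin{pmatrix}1&\frac1{1-r}\\[2pt] \frac1{1-r}&\frac1{1-2r}\end{pmatrix},\qquad -J_\infty=\begin{pmatrix}\frac1{\beta_1}&\frac1{\beta_1}\\[2pt] \frac1{(1-r)\beta_2}&\frac1{\beta_2}\end{pmatrix},\qquad \psi_\infty=\frac{1-r}{r}(\beta_2e_2-\beta_1e_1).$$
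In version (ML) the dependence of $r$ on $\gamma$ adds nothing to $J_\infty$, because $\mathbb Ee_2(E)=0$ for every $r$. It follows that
$$v_\infty=v(\gamma_0),\quad \psi_\infty(0)=1-r,\quad |\Sigma_\infty^{-1/2}f_\infty(0)|^2=2(1-r),\quad \mathbb E[\psi_\infty e_2(E)]=\frac{\gamma_0+r}{1-2r}.\tag{4}$$

### 3.1. Proof of Theorem 1

For a Brownian motion $B$, let
$$\mathbb G_t(\varphi)=\int_t^\infty\varphi(x-t)e^{-(x-t)/2}\,dB(x),\qquad H(t)=\mathbb G_t(1)-e^{-t/2}\mathbb G_0(1),$$
$$Z_2(t)=\mathbb G_t(\Sigma_t^{-1/2}f_t),\qquad Z_1(t)=\mathbb G_t(\psi_t/\sqrt{v_t}).$$
The next proposition is proved in Section 3.2.

**Proposition 4.** *Assume (1).*

*(i) Let $\varphi_t$ be $\Sigma_t^{-1/2}f_t$, $\psi_t$ or $\psi_t/\sqrt{v_t}$. For large $t$ and all $x\ge0$,*
$$|\varphi_t-\varphi_\infty|+|\partial_x(\varphi_t-\varphi_\infty)|+|\partial_t\varphi_t|\le C\varepsilon(t)(1+x),\qquad |\gamma'(t)|+|\gamma''(t)|\le C\varepsilon(t).$$

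*(ii) For each $n$, the sample and $B$ can be built on one probability space so that, uniformly in $m_n/2\le\kappa\le2M_n$, each of*
$$\frac{N(t)-\kappa}{\sqrt\kappa}-H(t),\qquad \sqrt{N_u}(\hat\gamma_u-\gamma_u)-\mathbb G_t(\psi_t),$$
$$l_u(\gamma_u,\sigma_u)^{1/2}-|Z_2(t)|,\qquad l_u^*(\gamma_u)^{1/2}-|Z_1(t)|$$
*is $O_{\mathbb P}(\kappa^{-1/6})$. Moving $\vartheta(t)$ by $\kappa^{-1/2}\delta$, with $|\delta|\le1$, adds $O(|\delta|)$ to the last two bounds.*

By (i), Lemma 1 of the Appendix applies to $Z_2$ and $Z_1$. By (4), the corresponding values of $|b|^2$ are $2(1-r)$ and $(1-r)^2/v(\gamma_0)$. These give the constants in $c_{2,n}$ and $c_{1,n}$.

With probability tending to one, $\mathcal U_n$ is contained in the range $m_n/2\le\kappa\le2M_n$ and contains the middle range $m_nL_n\le\kappa\le M_n/L_n$. In the variable $t$, the middle range has length $L_n(1+o(1))$. The errors in (ii) are $O_{\mathbb P}(L_n^{-1/6})$ there, so they change the supremum of the squares by $o_{\mathbb P}(1)$. The two end ranges have length $O(\log L_n)$. By Lemma 1 their suprema are $O_{\mathbb P}(\log\log L_n)$, so they do not contribute. This proves both limits.

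Under (2), Proposition 1 gives $\sqrt\kappa\,|\vartheta(t)-\vartheta_0|=o(\sqrt{\kappa/M_n})$. This is $o(L_n^{-1/2})$ on the middle range and $o(1)$ on the end ranges, so the same argument applies. ∎

### 3.2. Proof of Propositions 1 and 4

**The target.** We have $y_t''/y_t'=\gamma_0+A(e^{t+x})$, $y_t(0)=0$ and $y_t'(0)=1$. Hence
$$|y_t'-1-\gamma_0y_t|\le\varepsilon(t)y_t,\qquad \partial_ty_t=y_t'-1-(\gamma_0+A(e^t))y_t .$$
The function $w_t=Q_{\gamma_0}^{-1}\circ y_t$ therefore satisfies
$$|w_t'-1|+|\partial_tw_t|\le C\varepsilon(t),\qquad |w_t(x)-x|\le C\varepsilon(t)x.\tag{5}$$
Write $f_t(x,\vartheta)=\tilde g(w_t(x),\vartheta)$, where $\tilde g(w,\vartheta)=g(Q_{\gamma_0}(w),\vartheta)$. Since $r<0$, for $\vartheta$ near $\vartheta_0$ the function $\tilde g$ and its $\vartheta$-derivatives are $O(1+w)$. Every partial derivative involving $w$ is bounded.

Choose $\Theta$ so small that $\vartheta\mapsto\vartheta-J_\infty^{-1}\mathbb Ef_\infty(E,\vartheta)$ has Lipschitz constant at most $1/4$ on it. By (5), the same map with $f_t$ is a contraction of $\Theta$ for large $t$. This gives a unique solution $\vartheta(t)$. With the implicit function theorem, it also gives $|\vartheta(t)-\vartheta_0|+|\vartheta'(t)|\le C\varepsilon(t)$. The bounds on $\varphi_t$ follow from (5) and the chain rule.

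To bound $\gamma''$, freeze the normalization at $t$. Put
$$y(\tau,x)=\frac{V(t+\tau+x)-V(t+\tau)}{V'(t)},\qquad \Phi(\tau,\vartheta)=\mathbb Eg(y(\tau,E),\vartheta).$$
The function $\Phi$ is $C^2$. At $\tau=0$ we have $\partial_\tau^jy=\gamma_0^jy_t+O(\varepsilon(t)(1+y_t))$ for $j=1,2$. So the derivatives of $\Phi$ of order at most two at $(0,\vartheta(t))$ are within $C\varepsilon(t)$ of their values for the exact GPD. For the exact GPD, the implicit function has a constant first component. Hence $|\gamma''(t)|\le C\varepsilon(t)$, and (i) is proved.

The last claim of Proposition 1 uses the crossing argument of Karlin and Novikoff (1963). The increasing function $W=Q_{\gamma(t)}^{-1}(y_t/s(t))$ satisfies $\mathbb EW(E)=\mathbb EE$ and $\mathbb Ee^{rW(E)}=\mathbb Ee^{rE}$. Suppose that $W(x)-x$ has at most one positive zero. By the first equality it has exactly one, $x_1$, and changes sign there.

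The function $\phi(x)=e^{rx}-re^{rx_1}x$ decreases before $x_1$ and increases after it. So $\phi(W(x))-\phi(x)$ has a constant strict sign for $x\ne0,x_1$. This is impossible, because its mean is zero.

Thus $y_t-s(t)Q_{\gamma(t)}$ has three zeros, counting $0$. By Rolle's theorem, $y_t'(x)e^{-\gamma(t)x}$ takes the value $s(t)$ twice. So $y_t''/y_t'=\gamma(t)$ at some positive point, which proves Proposition 1.

**The Gaussian approximation.** We use the weighted approximation of Csörgő, Csörgő, Horváth and Mason (1986). On a suitable space, the centred number of uniform observations in $[0,x]$ differs from $\sqrt n$ times a Brownian bridge by $O_{\mathbb P}((nx)^{1/3})$, uniformly in $1/n\le x\le1/2$. For $x<1/n$, each of the two terms is itself of that order.

Apply this to the variables $e^{-E_i}$, and represent the bridge at $e^{-t}$ as $e^{-t/2}H(t)$. Uniformly in $t\ge\log2$,
$$N(t)=\kappa+\sqrt\kappa\,H(t)+O_{\mathbb P}(\kappa^{1/3}),\qquad \sqrt\kappa\,H(t)=O_{\mathbb P}(\kappa^{1/3}+\sqrt\kappa\log_+\kappa).$$
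The second bound follows from the law of the iterated logarithm.

Let $\mathbb E\varphi(E)=0$ and $|\varphi'(x)|\le C(1+x)^2$. In the identity
$$\sum_{E_i>t}\varphi(E_i-t)=\varphi(0)N(t)+\int_0^\infty\varphi'(x)N(t+x)\,dx,$$
the terms proportional to $\kappa$ cancel. Uniformly in such $\varphi$ and in $m_n/2\le\kappa\le2M_n$, we get
$$\kappa^{-1/2}\sum_{E_i>t}\varphi(E_i-t)=\mathbb G_t(\varphi)+O_{\mathbb P}(\kappa^{-1/6})=O_{\mathbb P}(\log\kappa).\tag{6}$$

**The estimator.** Let $\bar f(\vartheta)$ and $S(\vartheta)$ be the empirical mean and second moment matrix of the vectors $f_t(E_i-t,\vartheta)$, $E_i>t$. After centring, (6) applies to $f_t(\cdot,\vartheta)$, its first two $\vartheta$-derivatives, and the products of its components. For $\vartheta=\vartheta(t)+\kappa^{-1/2}\delta$ with $|\delta|\le2\log^2\kappa$, this yields
$$\sqrt{N_u}\,\bar f(\vartheta)=\mathbb G_t(f_t)+J_t\delta+O_{\mathbb P}(\kappa^{-1/6}),\qquad S(\vartheta)=\Sigma_t+O_{\mathbb P}(\kappa^{-1/2}\log^2\kappa).\tag{7}$$
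With probability tending to one, the contraction argument applies to $\bar f$ at all thresholds at once. So $\bar f$ has a unique zero in $\Theta$, at distance $O_{\mathbb P}(\kappa^{-1/2}\log\kappa)$ from $\vartheta(t)$. In both versions this zero is our estimator, and (7) gives its expansion.

**The likelihood ratios.** Since $\max_iE_i-t=\log\kappa+O_{\mathbb P}(1)$, the largest norm $f^*$ of the vectors above is $O_{\mathbb P}(\log\kappa)$. By duality,
$$l_u=2\sup_\lambda\sum_{E_i>t}\log\big(1+\lambda^\top f_t(E_i-t,\vartheta)\big).$$
A Taylor expansion of this concave function on $|\lambda|\le C|\bar f|$ gives $l_u=N_u\bar f^\top S^{-1}\bar f\,(1+O(f^*|\bar f|))$, as in Owen (1990). By (7),
$$l_u^{1/2}=|\Sigma_t^{-1/2}(\mathbb G_t(f_t)+J_t\delta)|+O_{\mathbb P}(\kappa^{-1/6}).\tag{8}$$

It remains to localize the infimum in $l_u^*$. Fix $|\delta_1|\le1$. By (8) we need only consider those $s>0$ with $l_u\le\log^3\kappa$. For them, Pinsker's inequality gives $\sum_i|p_i-1/N_u|\le(l_u/N_u)^{1/2}$. The second component of $g$ is bounded uniformly in $s$, so $|\bar f_2|\le C\kappa^{-1/2}\log^{3/2}\kappa$.

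Now $\bar f_2$ is monotone in $s$, and its derivative is bounded away from zero near $s(t)$. Hence $|s-s(t)|\le\kappa^{-1/2}\log^2\kappa$. We may therefore minimize (8) over $\delta_2$. The minimum is $|\mathbb G_t(\psi_t)-\delta_1|/\sqrt{v_t}+O_{\mathbb P}(\kappa^{-1/6})$. ∎

### 3.3. Proof of Theorem 2

Put $t_i=\log(n/k_i)$, which decreases with $i$. Condition (3) and comparison with an integral give
$$\sum_ik_i^{-\beta}\to0\qquad\text{for every }\beta>1/30.\tag{9}$$

**Step 1: linearization of the plot.** Let $u_i=V(T_i)$. Since $N(T_i)=k_i$, Proposition 4 shows that $|T_i-t_i|\le k_i^{-2/5}$ for all $i$, with probability tending to one.

The processes $H$, $Z_1$, $Z_2$ and $\mathbb G_t(\psi_t)$ have increments of variance at most $C|t-t'|$. Their oscillations over these windows are thus sub-Gaussian with scale $Ck_i^{-1/5}$, and are $O_{\mathbb P}(k_i^{-1/6})$ uniformly in $i$. In particular,
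$$\sqrt{k_i}(T_i-t_i)=H(t_i)+O_{\mathbb P}(k_i^{-1/6}).$$
Expanding $\gamma(T_i)$ around $t_i$, we obtain
$$\sqrt{k_i}(\hat\gamma_{u_i}-\hat\gamma_{u_{i-1}})=\mu_i+\Delta_i+O_{\mathbb P}(k_i^{-1/6}).\tag{10}$$
Here $\mu_i$ is deterministic and possibly large, and
$$\Delta_i=\Xi(t_i)-e^{h_i/2}\,\Xi(t_{i-1}),\qquad \Xi(t)=\mathbb G_t(\psi_t)+\gamma'(t)H(t).$$
Write $Z^i=Z_2(t_i)$. A superscript $\circ$ denotes the same variables built from the exact GPD; thus $\Xi^\circ(t)=\mathbb G_t(\psi_\infty)$.

**Step 2: orthogonality for the exact GPD.** For $h\ge0$,
$$e^{h/2}\,\mathbb E[\mathbb G_{t+h}(\psi_\infty)\mathbb G_t(\varphi)]=\mathbb E[\psi_\infty(E)\varphi(E+h)].\tag{11}$$
If $\varphi\in\operatorname{span}(e_1,e_2)$, then $\varphi(\cdot+h)-\varphi\in\operatorname{span}(1,e_2)$. By (4), $\psi_\infty$ is orthogonal to the latter space when $r=-\gamma_0$. So the right side of (11) does not depend on $h$.

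It follows that $\Delta_j^\circ$ is orthogonal to $Z^{i\circ}$ for all $j\le i$. Since $\Xi^\circ(t_i)$ is a linear function of $Z^{i\circ}$, the $\Delta_j^\circ$ are mutually orthogonal, with variances $v_\infty(e^{h_j}-1)$.

**Step 3: approximate orthogonality under (1).** All these variables are Wiener integrals on $(0,\infty)$. By Proposition 4(i), the integrands of $\Delta_j$ and $\Delta_j-\Delta_j^\circ$ are bounded by $CK_j$ and $C\varepsilon(t_j)K_j$ respectively, where
$$K_j(x)=\mathbf 1_{(t_j,t_{j-1})}(x)+h_je^{-|x-t_j|/3}.$$
Let $S=\sum_{j\le i}a_j\Delta_j$ and $\|a\|^2=\sum_ja_j^2h_j$. Young's convolution inequality and Step 2 give, for large $n$,
$$\|S-S^\circ\|_2\le C\varepsilon(t_i)\|a\|,\qquad \|S\|_2\ge c\|a\|.\tag{12}$$
Let $\Pi_i$ be the orthogonal projection on $\operatorname{span}(\Delta_1,\dots,\Delta_i)$, and put $P_i=\Pi_iZ^i$. We have $\|Z^i-Z^{i\circ}\|_2\le C\varepsilon(t_i)$ and $\mathbb E[Z^{i\circ}S^\circ]=0$. So (12) gives $|\mathbb E[Z^iS]|\le C\varepsilon(t_i)\|S\|_2$, that is,
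$$\|P_i\|_2\le C\varepsilon(t_i).\tag{13}$$

We also need the increments of $P_i$. For $j<i$,
$$P_i-P_j=\Pi_i(Z^i-Z^j)+\Pi_i(Z^j-P_j).$$
The integrand of $Z^j-P_j$ has bounded $L^2$ norm. On $(0,t_j)$ it is a multiple of $e^{-x/2}$, and hence bounded. Therefore $|\mathbb E[(Z^j-P_j)\Delta_l]|\le Ch_l$ for $l>j$, while this expectation vanishes for $l\le j$. The Cauchy–Schwarz inequality and (12) now give
$$\|P_i-P_j\|_2\le C|t_i-t_j|^{1/2}.\tag{14}$$

Consider the indices with $t_i\in[p,p+1]$, where $p$ is an integer. By (13), (14) and Dudley's entropy bound, the expected maximum of $|P_i|$ over them tends to $0$ as $p\to\infty$, uniformly in $n$. By Gaussian concentration, for fixed $\eta>0$ and large $p$ this maximum exceeds $\eta$ with probability at most
$$C\exp\big(-c\eta^2/\varepsilon(p)^2\big)\le p^{-2}.$$
The last inequality uses $\varepsilon(p)^2\log p\to0$, which is our rate assumption. Summing over $p\ge\log(n/M_n)-1$ gives
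$$\max_i|P_i|\to0\quad\text{in probability}.\tag{15}$$

**Step 4: stopping.** By (12), the standard deviation of $\Delta_i$ is at least $c\sqrt{h_i}\ge ck_i^{-1/10}$. So $\mu_i+\Delta_i$ lies within $k_i^{-1/7}$ of the lattice $k_i^{-1/10}\mathbb Z$ with probability at most $Ck_i^{-3/70}$.

By (9) and (10), outside an event of vanishing probability, every $R_i$ equals the rounded value of $(\mu_i+\Delta_i)/\sqrt{k_i}$. That event does not depend on the rule. We may therefore feed these rounded Gaussian values to the rule.

Then $D\cap\{\nu=i\}$ is determined by $(\zeta,\Delta_1,\dots,\Delta_i)$, so it is independent of $Z^i-P_i$. By (13), the law of $Z^i-P_i$ tends to $\mathcal N(0,I_2)$ in total variation, uniformly in $i$. Summing over $i$,
$$\mathbb P(D,\ |Z^\nu-P_\nu|^2\le c)=\mathbb P(D)\,\mathbb P(\chi^2(2)\le c)+o(1),$$
uniformly in $c$, $\nu$ and $D$. The first claim follows from (15), Step 1 and Proposition 4(ii).

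The two other statistics are treated in the same way. Indeed, $Z_1(t_i)$ is the component of $Z^i$ along a deterministic unit vector, and $v_t\to(1+\gamma_0)^2$. Under (2), changing the target adds a uniform $o(1)$. ∎

For Remark 2, $Z_d(t_i)-Z_d(t_{i-1})$ has variance at most $Ck_i^{-1/40}$ for $d=1,2$. A union bound shows that its maximum over $i$ tends to $0$ in probability.

### 3.4. Proof of Propositions 2 and 3

We use the following fact. Let $S_1,S_2,\dots$ be jointly Gaussian, centred and of equal variance, with exponentially decaying correlations. By Gebelein's inequality, the correlation between functions of $S_i$ and of $S_j$ is at most $|\operatorname{corr}(S_i,S_j)|$. So the number $\mathcal E$ of indices $i\le p$ with $|S_i|>\lambda$ satisfies $\operatorname{Var}\mathcal E\le C\,\mathbb E\mathcal E$, and
$$\mathbb P(\mathcal E=0)\le C/\mathbb E\mathcal E.\tag{16}$$

**Proposition 2.** The function $\psi_\infty^2$ grows quadratically. The functions $1$, $e_1$, $e_2$ and the entries of $\partial_\vartheta\tilde g(\cdot,\vartheta_0)$ grow at most linearly. So there is a smooth $\chi$ with compact support in $(0,\infty)$ that is orthogonal to all the latter in $L^2(e^{-x}dx)$ and has $\mathbb E[\chi\psi_\infty^2(E)]>0$.

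For small $\eta>0$, let $w$ be the increasing function such that $w(E)$ has density $(1+\eta\chi(x))e^{-x}$. Then $A_\eta=w''/w'+\gamma_0(w'-1)$ has compact support in $(0,\infty)$ and is $O(\eta)$. If $A(e^{t+x})=A_\eta(x)$ for all $x\ge0$, then
$$w_t=w,\qquad \vartheta(t)=\vartheta_0,\qquad J_t=J_\infty,\qquad v_t>v(\gamma_0).$$
By (5) and dominated convergence, there are $b_\eta\ge1$, beyond the support of $A_\eta$, and $\delta_\eta>0$ with the following property. If the equality holds on $[0,b_\eta]$ and $|A|$ stays below a small fixed constant afterwards, then $v_t\ge(1+\delta_\eta)v(\gamma(t))$.

Define $A(e^t)$ by concatenating such blocks. Let $\eta$ decrease to $0$ so slowly that, for large $n$, all blocks starting before $\log n$ have $b_\eta\le\log L_n$ and $\delta_\eta\ge d_n:=(\log L_n)^{-1/2}$. At least $L_n/(2\log L_n)$ blocks start in the middle range of Section 3.1.

By Proposition 4, with probability tending to one, the Wald statistic exceeds $c_{1,n}(z)$ at every such starting point where $Z_1(t)^2>c_{1,n}(z)/(1+d_n/2)$. Each of these events has probability at least $L_n^{-1}\exp(c\sqrt{\log L_n})$. Their expected number tends to infinity, and (16) concludes the proof. ∎

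**Proposition 3.** Step 1 of Section 3.3 applies to both versions. Here $\mu_i=0$, and $(\Xi(t_i),\Delta_i)$ is a stationary Gaussian sequence whose law does not depend on $n$.

In cases (a), (b) and (c), take $S_i=\Xi(t_i)$, $S_i=\Delta_{i+1}$ and $S_i=\Delta_i$ respectively. In each case $S_i$ is correlated with $\Xi(t_i)$. In (b) the covariance is $-v_\infty/\sqrt2$, by Step 2. In (c), by (4) and (11), it is
$$\frac{(1-r)\beta_2}{r}\,(1-2^r)\,\frac{\gamma_0+r}{1-2r}\ne0 .$$

Select $u_\iota$, where $\iota$ is the first $i\ge1$ at which the observed counterpart of $|S_i|$ exceeds $\lambda$, or the last available stage if there is none. This rule is of the stated kind. For fixed $\lambda$ and $n\to\infty$, it behaves like the same rule applied to $(S_i)$.

Let $K\ge1$ and $p=\lceil K/\mathbb P(|S_1|>\lambda)\rceil$. By (16) and a union bound over $i\le p$, for any $c>0$,
$$\limsup_n\mathbb P(|\Xi(t_\iota)|\le c)\le C/K+(K+1)\,\mathbb P\big(|\Xi(t_1)|\le c\ \big|\ |S_1|>\lambda\big).$$
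The right side tends to $0$ as $\lambda\to\infty$ and then $K\to\infty$. For $\lambda=\lambda_n\to\infty$ slowly enough, Proposition 4 gives $l^*_{\hat u}(\gamma_0)\to\infty$ in probability. ∎

### 3.5. Proof of Theorem 3

For a continuous $\xi:[0,\infty)\to[1,2]$ with a limit at infinity, let $F_\xi$ be the law of $V(E)$, where $V(t)=\int_0^t\exp(\int_0^x\xi)\,dx$. Then $\gamma_0+A(e^t)=\xi(t)$. We use a diagonal construction, starting from $\xi_1\equiv\gamma_1=2$ and $d_1=1$.

Suppose that $\xi_j$ is eventually equal to $\gamma_j$. Split $[\gamma_j-d_j,\gamma_j-d_j/2]$ into $j$ closed pieces of length $d_{j+1}=d_j/(2j)$. Choose $n_j>n_{j-1}$ such that, under $F_{\xi_j}$, the interval $C_{n_j}$ is shorter than $d_{j+1}$ with probability at least $1-1/j$. Such an interval meets at most two pieces. So some piece, which we call $[\gamma_{j+1}-d_{j+1},\gamma_{j+1}]$, is met with probability at most $3/j$.

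Choose $\tau_j\ge\log(jn_j)$ in the region where $\xi_j=\gamma_j$. Let $\xi_{j+1}$ agree with $\xi_j$ up to $\tau_j$, then descend to $\gamma_{j+1}$ with slope $-d_{j+1}/j$, and then stay constant.

The limit function $\xi$ decreases to a number $\gamma_0$ that lies in every chosen piece. On the $j$-th descent we have $\xi-\gamma_0\ge d_{j+1}/2$, so $|\xi'|/(\xi-\gamma_0)\le2/j$. Hence $A$ is positive, nonincreasing and slowly varying.

Samples of size $n_j$ from $F_\xi$ and $F_{\xi_j}$ can be coupled to agree except with probability $n_je^{-\tau_j}\le1/j$. Therefore $\mathbb P(\gamma_0\in C_{n_j})\le4/j$ under $F_\xi$. ∎

## 4. Conclusion

The cost of choosing a threshold depends on how the plot is read. Unrestricted reading requires the critical values of Theorem 1. Sequential reading of the maximum likelihood plot, with its level hidden, requires only the usual $\chi^2$ quantiles, under the conditions of Theorem 2. In both cases the guarantee concerns the population fit at the chosen threshold. It extends to the limiting index under (2), and Theorem 3 shows that some such restriction is needed.

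The results are limited to $\gamma_0>0$. For $\gamma_0\le0$ the support constraint can prevent the population fit from existing, so another target would be required. We have not optimized the exponents in the grid and rounding conditions, and we have not studied finite-sample accuracy by simulation.

## 5. Appendix

**Lemma 1.** *Let $d\in\{1,2\}$ and $Z(t)=\int_t^\infty\phi_t(x-t)\,dB(x)$, where $\phi_t(x)\in\mathbb R^d$ is $C^1$ in $(t,x)$. Suppose that*
$$\int_0^\infty\phi_t\phi_t^\top=I_d,\qquad |\phi_t|+|\partial_x\phi_t|+|\partial_t\phi_t|\le Ce^{-x/3},\qquad \phi_t(0)\to b\ne0\quad(t\to\infty).$$
*Let $\mathcal I$ be an interval whose length $L$ and left endpoint both tend to infinity, and put*
$$\lambda^2=2\log L+d\log\log L+2\log\frac{|b|^2}{d\,\Gamma(d/2)}+2z+o(1).$$
*Then $\mathbb P(\sup_{\mathcal I}|Z|\le\lambda)\to e^{-e^{-z}}$.*

*Proof.* We follow the method of Pickands (1969). For $d=2$ the direction orthogonal to $b$ is degenerate and has to be set aside.

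Let $\Psi(\lambda)=\mathbb P(|Z(t)|>\lambda)$. The hazard rate of $|Z(t)|$ at $x$ lies in $[x,x+1]$, and
$$L\lambda^2\Psi(\lambda)\to2de^{-z}/|b|^2.\tag{17}$$

*Truncation.* Cut $\phi_t$ off smoothly on $[\lambda-1,\lambda]$ and renormalize it. The hypotheses are preserved. The change in the kernel and its derivatives is $O(e^{-\lambda/12}e^{-x/4})$, so the supremum changes by $O_{\mathbb P}(\lambda e^{-\lambda/12})=o_{\mathbb P}(1/\lambda)$. We may thus assume that $\phi_t$ vanishes on $[\lambda,\infty)$.

*Covariances.* Write $Z(t+h)=\Lambda_hZ(t)+\zeta_h$, where $\Lambda_h=\mathbb E[Z(t+h)Z(t)^\top]$ and the process $\zeta$ is independent of $Z(t)$. The hypotheses give
$$\Lambda_h=I_d+O(h),\quad \operatorname{Cov}(Z(t+h)-Z(t))=h\,\phi_t(0)\phi_t(0)^\top+O(h^2),\quad \mathbb E|\zeta_h-\zeta_{h'}|^2\le C(|h-h'|\wedge1).\tag{18}$$
For a unit vector $\omega$, the Cauchy–Schwarz inequality gives
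$$|\Lambda_h\omega|^2\le1-\int_0^h(\omega^\top\phi_t(x))^2\,dx.\tag{19}$$

*Discretization.* Let $(t_j)$ be a grid in $\mathcal I$ with mesh $\delta/\lambda^2$. On one cell, $M=\lambda\sup_h|\zeta_h|$ is sub-Gaussian with scale $C\sqrt\delta$. By (19), $\|\Lambda_h\|\le1$. So the probability that $|Z(t_j)|\le\lambda$ while $|Z|$ exceeds $\lambda+\delta^{1/4}/\lambda$ in the cell is at most
$$\mathbb E\big[\Psi(\lambda-M/\lambda);\,M>\delta^{1/4}\big]\le\Psi(\lambda)\,\mathbb E\big[e^{2M};\,M>\delta^{1/4}\big]=\Psi(\lambda)\,o(\delta).$$
By (17), the sum over all cells vanishes as $\delta\to0$. The change of level shifts $z$ by $\delta^{1/4}+o(1)$. So it suffices to treat the grid and then let $\delta\to0$.

For $0<\eta<|b|$, let
$$D_j=\{|Z(t_j)|>\lambda,\ |b^\top Z(t_j)|\ge\eta|Z(t_j)|\},$$
with $D_j=\emptyset$ outside $\mathcal I$. The expected number of grid exceedances that this leaves out is at most $C\eta/\delta$.

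*Pairs of exceedances.* Let $h=t_i-t_j>0$ and $\bar h=h\wedge1$. On $D_j$, (19) gives $|\Lambda_hZ(t_j)|\le(1-2c_\eta\bar h)|Z(t_j)|$. So on $D_j\cap D_i$, either $|Z(t_j)|>\lambda(1+c_\eta\bar h)$ or $|\zeta_h|>c_\eta\lambda\bar h$. Hence
$$\mathbb P(D_j\cap D_i)\le C\Psi(\lambda)e^{-c'_\eta\lambda^2\bar h}.\tag{20}$$

*Clusters.* Let $D_j'=D_j\setminus(D_{j+1}\cup\dots\cup D_{j+K})$, so that $\bigcup D_j'=\bigcup D_j$. Given $|Z(t_j)|>\lambda$, the direction $\omega$ of $Z(t_j)$ is uniform and independent of its norm. By (18), uniformly in $j$, the finite-dimensional laws of $x\mapsto\lambda(|Z(t_j+x/\lambda^2)|-\lambda)$ converge to those of
$$E+|\omega^\top b|\,W(x)-(\omega^\top b)^2x/2,$$
where $W$ is an independent Brownian motion. On this time scale the component orthogonal to $\omega$ is $O_{\mathbb P}(1/\lambda)$, so it affects neither the limit nor the direction. With (17), this gives
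$$\sum_j\mathbb P(D_j')\to\frac{2de^{-z}}{|b|^2\delta}\,\mathbb E\big[\theta_K(\delta(\omega^\top b)^2);\ |\omega^\top b|\ge\eta\big],\tag{21}$$
where $\theta_K(a)=\mathbb P(E+W(ia)-ia/2\le0\text{ for }1\le i\le K)$.

*Poisson approximation.* Call $i$ and $j$ neighbours if $|t_i-t_j|\le2\lambda$. Each $D_j'$ is independent of the family of events with non-neighbouring indices. By Arratia, Goldstein and Gordon (1989), $\mathbb P(\text{no }D_j'\text{ occurs})$ differs from $\exp(-\sum_j\mathbb P(D_j'))$ by at most
$$\sum\mathbb P(D_i')\mathbb P(D_j')+\sum_{i\ne j}\mathbb P(D_i'\cap D_j'),$$
where both sums run over neighbours. The first sum is $O(\lambda/L)$. In the second, the terms with $|i-j|\le K$ vanish, so by (20) it is at most $C_{\eta,\delta}\,e^{-c'_\eta K\delta}+o(1)$.

Now let $K\to\infty$, then $\eta\to0$, then $\delta\to0$. We have $\theta_\infty(a)\sim a/2$ as $a\to0$. This is the value $H_1=1$ of Pickands' constant, in the form given by Albin and Choi (2010). Since $\mathbb E(\omega^\top b)^2=|b|^2/d$, the right side of (21) tends to $e^{-z}$. ∎
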